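# Logarithmic Iteration Bounds for a Truncated Three-Term Conjugate Gradient Method on Nondegenerate Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated three-term conjugate gradient method of Baluch, Salleh, Alhawarat and Roslan satisfies $\liminf\|g_k\|=0$ under the Wolfe line search when the level set is bounded and the gradient is Lipschitz continuous. We keep these assumptions and obtain rates under additional nondegeneracy conditions, without convexity or further safeguards. If the stationary points satisfy local error bounds and have distinct function values, then $O(\log(1/\epsilon))$ iterations give $\|g_k\|<\epsilon$, and the whole sequence converges R-linearly, even when its limit is a saddle point. Both conditions hold for almost every linear perturbation of a function with locally Lipschitz gradient. For every Morse function, with equal critical values allowed, $O(\log^2(1/\epsilon))$ iterations suffice. Under the Polyak–Łojasiewicz inequality, with nonisolated minimizers allowed, the worst-case optimality gap after $N$ iterations has exact order $N^{-2}$.

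## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard choice for large problems of the form

$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$

where $f$ is continuously differentiable with gradient $g$. Their iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,\dots.\tag{2}$$

Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean. The Polak–Ribière–Polyak (PRP) method [2, 3] uses

$$d_k=-g_k+\beta_k^{\rm PRP}d_{k-1},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.\tag{3}$$

The step size is usually required to satisfy the Wolfe conditions

$$f_{k+1}\le f_k+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\rho<\sigma<1.\tag{4}$$

Powell [4] showed that PRP can cycle on a nonconvex function. Gilbert and Nocedal [5] proved $\liminf\|g_k\|=0$ for the PRP+ method, which uses $\max\{\beta_k^{\rm PRP},0\}$, under a sufficient descent condition. Zhang, Zhou and Li [6] and Sun and Liu [7] added a third term that guarantees sufficient descent. Baluch et al. [1] combined such a term with a denominator of Wei, Li and Qi [8]. The main result for their BZAU method, [1, Theorem 6], is again $\liminf\|g_k\|=0$. It gives no rate and does not show that the iterates converge.

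Stronger conclusions are known in other settings. Das Gupta et al. [9] proved linear rates for PRP with exact line search on strongly convex functions. Li and Zhou [10] proved local R-linear convergence of the method of [6] with an Armijo search. Chan-Renous-Legoubin and Royer [11] obtained nonconvex complexity bounds through a restart test. Neumaier, Kimiaei and Azmi [12] designed a method and line search with an $O(\epsilon^{-2})$ bound and linear convergence to strong local minimizers. Li, Ni and Zhang [13] obtained $g_k\to0$ by forcing an angle condition, which also underlies the line search results of Absil, Mahony and Andrews [14].

The truncated BZAU method enforces no angle condition. We know of no published logarithmic bound on nonconvex problems for it or for PRP+. For a bounded level set, a Lipschitz gradient and arbitrary Wolfe steps, we prove the following.

* With local error bounds and distinct critical values, the iteration bound is $O(\log(1/\epsilon))$ and convergence is R-linear (Theorem 6). These conditions hold for almost every linear perturbation (Theorem 7).
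* With nondegenerate stationary points and arbitrary critical values, the bound is $O(\log^2(1/\epsilon))$ (Theorem 10).
* Under the Polyak–Łojasiewicz inequality, the optimality gap is $O(N^{-2})$, and this order is attained (Theorems 11 and 14).

Section 2 gives the motivation and the search direction, and Section 3 states the algorithm. Section 4 proves the upper bounds. Section 5 gives test functions that establish lower bounds.

## 2. Motivation and Formula

Fix $1\le\eta<\mu$. The coefficients of [1] are

$$\beta_k=\frac{g_k^Ty_{k-1}}{\omega_k},\qquad\theta_k=\frac{g_k^Td_{k-1}}{\omega_k},\qquad\omega_k=-\eta g_{k-1}^Td_{k-1}+\mu|g_k^Td_{k-1}|.\tag{5}$$

The algorithm displayed in [1] allows $\beta_k<0$. With $\eta=1$ and exact line searches it is then the PRP method, so Powell's example has to be reckoned with. The nonconvex proof in [1] uses both $\max\{\beta_k,0\}$ and the identity $g_k^Td_k=-\|g_k\|^2$. To keep both, we switch off the third term together with the second:

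$$d_k=\begin{cases}-g_k+\beta_kd_{k-1}-\theta_ky_{k-1},&\text{if }k\ge1\text{ and }g_k^Ty_{k-1}>0,\\-g_k,&\text{otherwise.}\end{cases}\tag{6}$$

The upper bounds below concern this truncated form. We claim none for the untruncated one.

The obstacle to a rate is that $\|d_k\|/\|g_k\|$ can be very large, and then an iteration may barely decrease $f$. Gilbert and Nocedal [5] observed that such directions turn slowly and that short steps shrink them. We make these two observations quantitative at every scale around a stationary point.

## 3. Algorithm A

*Step 0.* Choose $x_0$, $1\le\eta<\mu$ and $0<\rho<\sigma<1$. Set $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Compute $d_k$ from (5) and (6).

*Step 3.* Choose any $\alpha_k>0$ satisfying (4).

*Step 4.* Compute $x_{k+1}$ from (2), increase $k$ by one, and return to Step 1.

## 4. Convergence Rates of the Modified Three-Term Method

**Assumptions.** The following two assumptions of [1] hold throughout this section.

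(A1) The level set $\mathcal L=\{x:f(x)\le\bar f\}$ is bounded, and $x_0\in\mathcal L$.

(A2) The gradient is $L$-Lipschitz on an open convex set containing $\mathcal L$.

Let $D$ be the diameter of $\mathcal L$, let $G=\max_{\mathcal L}\|g\|$, and let $S$ be the set of stationary points in $\mathcal L$. The next three conditions are used only where stated.

(A3) For each $z\in S$ there is $m_z>0$ with $\|g(x)\|\ge m_z\|x-z\|$ for $x$ near $z$.

(A4) Distinct points of $S$ have distinct function values.

(A5) At each $z\in S$, the map $g$ is differentiable with invertible derivative.

Condition (A5) holds for Morse functions and implies (A3). Under (A3), $S$ is finite.

For indices with $g_k\ne0$, put

$$u_k=\frac{d_k}{\|d_k\|},\quad t_k=\frac{\|d_k\|}{\|g_k\|},\quad\tau_k=\frac1{t_k},\quad\xi_k=\frac{\|y_k\|}{\|g_k\|},\quad K=1+\frac1{1-\sigma}.$$

For $a\le b$, define the length, the total turning and a counting sum by

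$$\ell(a,b)=\sum_{k=a}^{b-1}\|s_k\|,\qquad\Theta(a,b)=\sum_{k=a+1}^{b-1}\|u_k-u_{k-1}\|,\qquad W(a,b)=\sum_{k=a}^{b-1}\ln(1+2K\xi_k).$$

For $0<\epsilon\le G$, put $\Lambda=1+\ln(G/\epsilon)$. The letters $C,c$ denote positive constants that depend only on $\rho,\sigma$ and may change from line to line. Since $\|y_k\|\le2G$,

$$W(k,k+1)\le C\Lambda\qquad\text{if }\|g_k\|\ge\epsilon.\tag{7}$$

**Lemma 1.** *Algorithm A satisfies $g_k^Td_k=-\|g_k\|^2$, $t_k\ge1$, and*

$$f_k-f_{k+1}\ge\rho\|s_k\|\|g_k\|\tau_k,\qquad t_k\xi_k\ge1-\sigma,\tag{8}$$

$$t_{k+1}\le1+t_k\xi_k\le Kt_k\xi_k,\tag{9}$$

$$\|u_k-u_{k-1}\|\le2\tau_k+2\|y_{k-1}\|/\|d_k\|.\tag{10}$$

*Proof.* In the first case of (6),

$$d_k+g_k=\omega_k^{-1}(d_{k-1}y_{k-1}^T-y_{k-1}d_{k-1}^T)g_k.$$

The matrix in parentheses is skew-symmetric with norm at most $\|d_{k-1}\|\|y_{k-1}\|$. Induction gives $\omega_k\ge\|g_{k-1}\|^2$ and the descent identity. Hence $t_k\ge1$, and the first inequality of (9) holds. Inserting the identity into (4) gives (8), which implies the second inequality of (9).

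In both cases of (6), $u_k=\lambda u_{k-1}+r/\|d_k\|$ with $\lambda\ge0$. Here $\|r\|\le\|g_k\|+\|y_{k-1}\|$, because $|\theta_k|\le1$. Both $u_k$ and $u_{k-1}$ are unit vectors, so $|1-\lambda|\le\|r\|/\|d_k\|$. This gives (10), as in [5]. □

The next lemma replaces an angle condition by a bound on a geometric mean. A similar device is used for BFGS by Byrd and Nocedal [15].

**Lemma 2.** *If $g_0,\dots,g_N$ are nonzero, then $N\ln2\le W(0,N)$.*

*Proof.* By (9) and $t_0=1$, we have $1\le t_N\le\prod_{k<N}K\xi_k$. Multiply by $2^N$ and take logarithms. □

**Lemma 3.** *Let $\|g_k\|\ge\gamma>0$ for $a<k<b$, and put $E=L(f_a-f_b)/\gamma^2$. Then*

$$\sum_{a<k<b}\tau_k\le C(\sqrt E+E).\tag{11}$$

*If also $\|g_k\|\le\Gamma$ for $a\le k<b$, then*

$$\Theta(a,b)\le C\frac\Gamma\gamma(\sqrt E+E).\tag{12}$$

*Proof.* We may assume $b\ge a+2$. Let $a<k<b-1$. If $K\xi_k\le1/2$, then (9) gives $\tau_k\le\tau_{k+1}/2$. Otherwise $L\|s_k\|\ge\|g_k\|/(2K)$, and (8) bounds $\tau_k$. In either case,

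$$\tau_k\le\frac{\tau_{k+1}}2+\frac{2KL(f_k-f_{k+1})}{\rho\gamma^2}.$$

Summation gives $\sum_{a<k<b}\tau_k\le2\tau_{b-1}+4KE/\rho$. By (8) and (A2),

$$f_k-f_{k+1}\ge\rho(1-\sigma)\|g_k\|^2\tau_k^2/L,$$

so $\tau_{b-1}\le C\sqrt E$. This proves (11). Finally, (10) gives $\|u_k-u_{k-1}\|\le6\Gamma\tau_k/\gamma$, and (12) follows. □

The following is a discrete form of the classical comparison between length and total curvature [16].

**Lemma 4.** *For every $z\in\mathbb R^n$,*

$$\ell(a,b)\le\|x_a-z\|+\|x_b-z\|+\Theta(a,b)\max_{a\le k\le b}\|x_k-z\|.$$

*In particular, $\ell(a,b)\le D(1+\Theta(a,b))$.*

*Proof.* For $a<b$, summation by parts gives

$$\sum_{k=a}^{b-1}u_k^Ts_k=u_{b-1}^T(x_b-z)-u_a^T(x_a-z)-\sum_{k=a+1}^{b-1}(u_k-u_{k-1})^T(x_k-z).$$

The left side is $\ell(a,b)$. For the last claim take $z=x_a$. □

These lemmas already recover the known conclusion $\liminf\|g_k\|=0$. A positive lower bound on $\|g_k\|$ would bound $\Theta(0,N)$, then $\ell(0,N)$, and then $W(0,N)$, contradicting Lemma 2.

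We now show that, under an error bound, the gradient norms cannot rise far and then fall again.

**Lemma 5.** *Let $z\in S$, $0<m\le L$ and $\kappa=L/m$. Suppose that $\|g_k\|\ge m\|x_k-z\|$ and $\|g_k\|\ge\epsilon$ for $p\le k\le q$. Then, with $B=C\kappa^4\ge1$,*

$$\|g_j\|\le B\max\{\|g_i\|,\|g_l\|\}\qquad(p\le i\le j\le l\le q),\tag{13}$$

*and*

$$W(p,q)\le C\kappa^{11}\Lambda.\tag{14}$$

*Proof.* By (A2), for $p\le k\le q$,

$$\|g_k\|\le L\|x_k-z\|,\qquad L|f_k-f(z)|\le\tfrac12\kappa^2\|g_k\|^2.\tag{15}$$

*Part 1.* Put $\gamma_0=\max\{\|g_i\|,\|g_l\|\}$. We may assume that $\Gamma=\|g_j\|$ is the largest gradient norm on $[i,l]$. Put $\gamma=\Gamma/(4\kappa)$. If $\gamma_0\ge\gamma$, then (13) holds.

Otherwise, let $a<j<b$ be the indices nearest to $j$ at which the gradient norm is below $\gamma$. They lie in $[i,l]$. The points $x_a,x_b$ are within $\Gamma/(4L)$ of $z$, while $\|x_j-z\|\ge\Gamma/L$. All points $x_a,\dots,x_b$ are within $\Gamma/m$ of $z$. Lemma 4 gives

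$$\frac{3\Gamma}{2L}\le\ell(a,b)\le\frac\Gamma{2L}+\frac\Gamma m\Theta(a,b).$$

Thus $\Theta(a,b)\ge1/\kappa$. By (12), the quantity $E=L(f_a-f_b)/\gamma^2$ satisfies $\sqrt E\ge c\kappa^{-2}$. On the other hand, (15) gives

$$E\le\frac{L(f_i-f_l)}{\gamma^2}\le\frac{16\kappa^4\gamma_0^2}{\Gamma^2}.$$

Hence $\Gamma\le C\kappa^4\gamma_0$, which is (13).

*Part 2.* Let $k^*$ minimize $\|g_k\|$ on $[p,q]$. Divide $[p,k^*]$ into blocks as follows. Open a block at $p$, and open a new one whenever the gradient norm falls below half its value at the opening index of the current block. Divide $[k^*+1,q]$ in the same way, moving backward from $q$. Call the gradient norm at the opening index the scale of the block.

There are at most $4\Lambda$ blocks. Read from left to right, their scales first decrease and then increase.

Let $[a,b]$ be a block of scale $\gamma$. Apply (13) and (15) to its opening index and $k^*$. Since $f_k$ is decreasing, we obtain

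$$\gamma/2\le\|g_k\|\le B\gamma\quad(a\le k\le b),\qquad L(f_a-f_b)\le\kappa^2\gamma^2.$$

Lemma 3 gives $\Theta(a,b)\le CB\kappa^2$, and Lemma 4 gives $\ell(a,b)\le CB^2\kappa^2\gamma/m$. Therefore

$$W(a,b)\le4KL\,\ell(a,b)/\gamma\le CB^2\kappa^3\le C\kappa^{11}.$$

A step from a block of scale $\gamma$ to the next block, of scale $\gamma'$, satisfies

$$1+2K\xi_k\le CB\max\{1,\gamma'/\gamma\}.$$

The product of these maxima is at most $G/\epsilon$. The connecting steps therefore contribute at most $4\Lambda\ln(CB)+\Lambda$, and (14) follows. □

Assume now (A3) and (A4), and write $S=\{z_1,\dots,z_J\}$. Partition $\mathbb R$ into intervals $I_i\ni f(z_i)$ by cutting halfway between consecutive critical values. The compact set $\{x\in\mathcal L:f(x)\in\overline{I_i}\}$ contains no stationary point except $z_i$. Hence there is $m\in(0,L]$ such that

$$\|g(x)\|\ge m\|x-z_i\|\qquad\text{whenever }x\in\mathcal L,\ f(x)\in I_i.\tag{16}$$

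**Theorem 6.** *Assume (A1)–(A4), and let $\kappa=L/m$ with $m$ as in (16). There is $C_0$, depending only on $\rho,\sigma$, such that the following hold for every $x_0\in\mathcal L$ and every choice of Wolfe steps.*

*(i) If $\|g_k\|\ge\epsilon$ for $0\le k\le N$, then*

$$N\le C_0J\kappa^{11}\Bigl(1+\ln\frac G\epsilon\Bigr).$$

*(ii) Either Algorithm A stops at a stationary point, or there is $z\in S$ such that, for all sufficiently large $k$,*

$$m\|x_k-z\|\le\|g_k\|\le C\kappa^4G\exp\Bigl(-\frac k{C_0J\kappa^{11}}\Bigr).$$

*Proof.* (i) The indices $k\le N$ with $f_k\in I_i$ are consecutive. Apply (14) to each of these at most $J$ groups, and (7) to the steps between them. This gives $W(0,N)\le CJ\kappa^{11}\Lambda$. Lemma 2 completes the proof.

(ii) Suppose the run is infinite. Part (i) gives

$$\min_{j\le k}\|g_j\|\le G\exp\Bigl(1-\frac k{C_0J\kappa^{11}}\Bigr).\tag{17}$$

From some index $k_0$ on, all $f_k$ lie in one interval $I_i$. Take $z=z_i$. Given $k_0\le j\le k$, (17) provides $l\ge k$ with $\|g_l\|\le\|g_j\|$. Then (13) gives $\|g_k\|\le B\|g_j\|$.

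For large $k$, the minimum in (17) is attained at an index $j\ge k_0$. The assertion follows from (16) and (17). □

The additional assumptions of Theorem 6 exclude very few problems. For smooth functions this is the classical genericity of Morse functions. We give a proof for Lipschitz gradients, using Rademacher's theorem, the area formula and the Lebesgue density theorem [17].

**Theorem 7.** *Let $f$ have a locally Lipschitz gradient on $\mathbb R^n$. For Lebesgue-almost every $v\in\mathbb R^n$, the function $f(x)-v^Tx$ satisfies (A2)–(A5) on each of its bounded level sets. Theorem 6 therefore applies on each of them.*

*Proof.* Condition (A2) is immediate. Let $Z$ be the set where $g$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula, $g(Z)$ is null. For $v\notin g(Z)$, conditions (A5) and (A3) hold.

Every point outside $Z$ belongs to one of the compact sets

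$$\{x:\ \|x\|\le j,\ \ \|g(x')-g(x)\|\ge\|x'-x\|/j\text{ whenever }\|x'-x\|\le1/j\},\qquad j\ge1.$$

Cover the $j$th set by finitely many compact subsets of diameter at most $1/j$. We obtain countably many compact sets $Q_i$, on each of which $g$ has a Lipschitz inverse $h_i$.

Put $\varphi_i(v)=f(h_i(v))-v^Th_i(v)$ for $v\in g(Q_i)$. Since $g(h_i(v))=v$, Taylor's formula gives, for $v,v'\in g(Q_i)$,

$$\varphi_i(v')-\varphi_i(v)=-h_i(v)^T(v'-v)+O(\|v'-v\|^2).$$

Let $T_{ij}$ be the Borel set of $v\in g(Q_i)\cap g(Q_j)$ with $\varphi_i(v)=\varphi_j(v)$ and $h_i(v)\ne h_j(v)$. For $v,v'\in T_{ij}$,

$$(h_i(v)-h_j(v))^T(v'-v)=O(\|v'-v\|^2).$$

Thus $T_{ij}$ has density zero at each of its points, so it is null. Outside $g(Z)\cup\bigcup_{i,j}T_{ij}$, condition (A4) holds as well. □

If $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, all level sets in Theorem 7 are bounded.

We next remove (A4), which fails for many symmetric problems. In Lemmas 8 and 9 and Theorem 10, assume (A5), and let $M$ denote constants depending only on $f,\mathcal L,\rho,\sigma$.

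Choose $m\in(0,L]$ with $\|g(x)\|\ge m\operatorname{dist}(x,S)$ on $\mathcal L$. Let $U_z$ be the closed ball of radius $r$ about $z\in S$, and let $H_z$ be the derivative of $g$ at $z$. By (A5), we can fix $r>0$ and $\varsigma\in(0,1/2]$ so small that distinct points of $S$ are more than $4r$ apart and

$$x\in U_z,\quad\|x-z-\lambda u\|\le2\varsigma\lambda\quad\Longrightarrow\quad\|g(x)-\lambda H_zu\|\le\tfrac1{10}\lambda\|H_zu\|\tag{18}$$

for all unit vectors $u$ and all $\lambda>0$.

**Lemma 8.** *Suppose that $x_k\in U_z$ and $\|g_k\|\ge\gamma>0$ for $a\le k\le b$, and that $\Theta(a,b)\le\varsigma$. Then*

$$\prod_{k=a}^{b-1}\xi_k\le M\|g_b\|/\gamma.$$

*Proof.* We may assume $a<b$. Put $u=u_a$ and $h=\|H_zu\|$. Then $\|u_k-u\|\le\varsigma$ for $a\le k<b$.

Let $x_j$ be the point nearest to $z$ among $x_a,\dots,x_b$, and put $\varrho=\|x_j-z\|>0$. Let $\lambda_k$ be the path length between $x_j$ and $x_k$. The indices with $\lambda_k<\varrho/\varsigma$ form an interval $[a',b']$ containing $j$.

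For $k>b'$,

$$\|x_k-z-\lambda_ku\|\le\varrho+\varsigma\lambda_k\le2\varsigma\lambda_k.$$

For $k<a'$, the same holds with $-u$. Let $k,k'$ lie on the same side of $[a',b']$, with $\lambda_k\le\lambda_{k'}$. Then (18) gives

$$\|g_k\|^2\le1.21\lambda_k^2h^2\le2(0.79)\lambda_k\lambda_{k'}h^2\le2g_k^Tg_{k'}.$$

Equivalently, $\|g_{k'}-g_k\|\le\|g_{k'}\|$. Consequently,

$$\xi_k\le1\quad(a\le k<a'-1),\qquad\xi_k\le\frac{\|g_{k+1}\|}{\|g_k\|}\quad(b'<k<b).$$

All gradient norms on $[a,b]$ are at least $m\varrho$, and those on $[a',b']$ are at most $L\varrho(1+1/\varsigma)$. Hence $\xi_{a'-1}\le M$ if $a'>a$, and $\xi_{b'}\le M\|g_{b'+1}\|/\gamma$ if $b'<b$. Also,

$$\prod_{k=a'}^{b'-1}\xi_k\le\exp\Bigl(\sum_{k=a'}^{b'-1}\xi_k\Bigr)\le\exp\frac{2L}{m\varsigma}.$$

Multiplying these bounds proves the lemma. When $b'=b$, use $\|g_b\|\ge\gamma$. □

**Lemma 9.** *There is $E_0>0$, depending only on $f,\mathcal L,\rho,\sigma$, with the following property. If $\|g_k\|\ge\gamma\ge\epsilon$ for $p\le k\le q$ and $E=L(f_p-f_q)/\gamma^2\le E_0$, then $W(p,q)\le M\Lambda$.*

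*Proof.* By (11), we can take $E_0\le1$ so small that

$$\sum_{p<k<q}\tau_k\le C\sqrt E\le\tfrac12.\tag{19}$$

Let $b\in[p,q]$ be the smallest index for which $x_b,\dots,x_q$ lie in one ball $U_z$. If $x_q$ lies in no such ball, put $b=q$. Lemma 5 gives $W(b,q)\le M\Lambda$.

*Part 1.* We claim that

$$p<k<b,\quad\Theta(k,b)\le\varsigma\quad\Longrightarrow\quad1/\|d_k\|\le M\sqrt E.\tag{20}$$

If $\operatorname{dist}(x_k,S)\ge r/2$, then $\|g_k\|\ge mr/2$, and (20) follows from (19).

Otherwise $\|x_k-z\|<r/2$ for some $z\in S$. By the definition of $b$, there is a first index $l\in(k,b]$ with $x_l\notin U_z$. Inequality (9) gives $t_{i+1}(1-\tau_{i+1})\le t_i\xi_i$. By (19) and Lemma 8,

$$t_j\le2t_k\prod_{i=k}^{j-1}\xi_i\le Mt_k\|g_j\|/\gamma\qquad(k\le j<l).$$

Since $\ell(k,l)\ge r/2$, inequality (8) yields

$$f_p-f_q\ge\rho\sum_{j=k}^{l-1}\frac{\|s_j\|\|g_j\|}{t_j}\ge\frac{\gamma\tau_k}M.$$

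Thus $1/\|d_k\|\le\tau_k/\gamma\le ME$, which proves (20).

*Part 2.* We show $\Theta(p,b)\le\varsigma$ by backward induction, starting from $\Theta(b-1,b)=0$ if $b>p$. Suppose that $p<k<b$ and $\Theta(k,b)\le\varsigma$. Lemma 4 gives $\ell(k-1,b)\le3D$, and (20) applies to every index in $[k,b)$. By (10) and (19),

$$\Theta(k-1,b)\le\sum_{j=k}^{b-1}\Bigl(2\tau_j+\frac{2L\|s_{j-1}\|}{\|d_j\|}\Bigr)\le M\sqrt E.$$

This $M$ does not depend on $E_0$. Reducing $E_0$ makes the right side at most $\varsigma$ and closes the induction. In particular, $\ell(p,b)\le2D$.

*Part 3.* Divide $[p,b]$ greedily into at most $1+2D/r$ groups of consecutive indices, each with path length at most $r$. For one group, let $z\in S$ be nearest to its first point. Each point $x$ of the group satisfies

$$\|x-z\|\le\|x-z'\|+2r\qquad(z'\in S).$$

If $z'\ne z$, this inequality and $\|z-z'\|>4r$ imply $\|x-z'\|>r$. Hence $\|x-z\|\le3\operatorname{dist}(x,S)$.

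Lemma 5 therefore applies to each group, with $m/3$ in place of $m$. Using (7) for the connecting steps, we obtain $W(p,b)\le M\Lambda$. □

**Theorem 10.** *Assume (A1), (A2) and (A5). There is $M$, independent of $x_0\in\mathcal L$ and of the choice of Wolfe steps, such that $\|g_k\|\ge\epsilon$ for $0\le k\le N$ implies*

$$N\le M\Bigl(1+\ln\frac G\epsilon\Bigr)^2.$$

*Proof.* Put $\kappa=L/m$ and $\delta(w)=L\operatorname{dist}(w,f(S))$ for $w\in\mathbb R$. As in (15),

$$\delta(f_k)\le\tfrac12\kappa^2\|g_k\|^2\le\tfrac12\kappa^2G^2.$$

The values $f_0,\dots,f_N$ therefore lie in at most $M\Lambda$ of the sets

$$\{\delta\le\epsilon^2\},\qquad\{2^i\epsilon^2<\delta\le2^{i+1}\epsilon^2\}\quad(i\ge0).$$

Each set can be split into at most $2|S|$ intervals. These have length at most $2\epsilon^2/L$ for the first set and $2^i\epsilon^2/L$ for the others. The corresponding gradient norms are at least $\gamma=\epsilon$ and $\gamma=\max\{\epsilon,2^{i/2}\epsilon/\kappa\}$, respectively.

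Subdivide each interval into a bounded number of pieces of length at most $E_0\gamma^2/L$. This divides $[0,N]$ into at most $M\Lambda$ groups of consecutive indices, each covered by Lemma 9. Together with (7), this gives $W(0,N)\le M\Lambda^2$. Lemma 2 completes the proof. □

Finally, we allow nonisolated minimizers and assume the Polyak–Łojasiewicz inequality

$$\|g(x)\|^2\ge2m(f(x)-f_{\min}),\qquad x\in\mathcal L,\tag{21}$$

where $f_{\min}=\min f$ and $0<m\le L$.

**Theorem 11.** *Assume (A1), (A2) and (21), and put $\kappa=L/m$. Every iterate with $N\ge1$ satisfies*

$$f_N-f_{\min}\le\frac{C\kappa^4LD^2}{N^2}.$$

*Proof.* For $x\in\mathcal L$ and $0\le\alpha\le1/L$, we have $f(x-\alpha g(x))\le f(x)-\alpha\|g(x)\|^2/2$ as long as the segment stays in the open set of (A2). The segment then stays in the compact set $\mathcal L$, so it cannot leave that open set. Hence $\|g(x)\|^2\le2L(f(x)-f_{\min})$.

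Put $\delta_k=f_k-f_{\min}$ and assume $\delta_N>0$. For $\delta=2^i\delta_N$ with $i\ge0$, the indices $k\le N$ with $\delta\le\delta_k<2\delta$ form a block $[a,b]$, if there are any. On this block,

$$\sqrt{2m\delta}\le\|g_k\|\le2\sqrt{L\delta},\qquad f_a-f_b\le\delta.$$

Lemmas 3 and 4 give $\ell(a,b)\le C\kappa^{3/2}D$. The step leaving the block has length at most $D$. So the block and this step contribute at most $C\kappa^{3/2}LD/\sqrt{m\delta}$ to $W(0,N)$.

Summing over $i$ and applying Lemma 2 gives $N\le C\kappa^{3/2}LD/\sqrt{m\delta_N}$, which is the assertion. □

*Remark 12.* After Lemma 1, the proofs do not use (6) again. For PRP+ under the sufficient descent condition $g_k^Td_k\le-c_0\|g_k\|^2$ of [5], inequalities (8)–(10) hold with $\rho$ and $1-\sigma$ multiplied by $c_0$, also in the definition of $K$. Moreover $t_k\ge c_0$, which only adds $\ln(1/c_0)$ to the bound in Lemma 2. Theorems 6, 7, 10 and 11 therefore hold for PRP+ too, with constants that also depend on $c_0$.

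## 5. Worst-Case Test Functions

The lower bounds in this section are proved analytically. No numerical experiments are reported.

*Example 13.* For $f(x)=x^2/2$ on $\mathbb R$, Lemma 1 forces $d_k=-g_k$. The step $\alpha_k=1-\sigma$ satisfies (4) and gives $x_k=\sigma^kx_0$. The dependence on $\epsilon$ in Theorem 6 is therefore optimal.

Steepest descent converges linearly under (21) [18]. The next result shows that Algorithm A has no such rate in terms of $L$, $m$ and $D$.

**Theorem 14.** *There are constants $L,m,D>0$, depending only on $\eta$, with the following property. For every $N\ge1$ there is $f:\mathbb R^2\to\mathbb R$ with an $L$-Lipschitz gradient, satisfying (21) on a level set of diameter at most $D$, and a run of Algorithm A in that level set such that*

$$f_k-f_{\min}\ge\frac1{2N^2},\qquad\|g_k\|\ge\frac1{32\eta^2N}\qquad(0\le k\le N).$$

*The first $N$ steps satisfy $g_{k+1}^Td_k=0$.*

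*Proof.* Put $R=16\eta^2$ and $\gamma=1/(32\eta^2)$. Define two $C^1$ functions of one variable.

* Let $\psi(s)=s^2/2$ on $[0,2]$ and $\psi(s)=R^2s^2/2$ on $[-2/R,0]$, extended affinely on both sides.
* Let $\chi(s)=0$ for $s\le0$ and $\chi(s)=3s^2-2s^3+\gamma(s^3-s^2)$ on $[0,1]$, extended affinely for $s\ge1$.

Both derivatives are bounded and Lipschitz. We have $\psi'^2\ge2\psi$ where $\psi\le1$. Also $\chi(1)=1$ and $\chi'(1)=\gamma$. On $[0,1]$ we have $\chi'(s)\ge\gamma s$ and $\chi(s)\le3s^2$, so $\chi'^2\ge\gamma^2\chi/3$ where $\chi\le1$.

For $x=(x^{(1)},x^{(2)})$, set

$$F(x)=\psi\bigl(x^{(2)}-\phi(x^{(1)})\bigr)+\chi(1-x^{(1)})+\chi(x^{(1)}-N).$$

The values of $\phi$ and $\phi'$ at $0,1,\dots,N$ will be chosen along with the iterates.

*Part 1. The iterates.* Put $x_0=0$ and $\phi(0)=\phi'(0)=0$. Then $F(x_0)=1$ and $d_0=(\gamma,0)$. Put $v_k=(1+2^{-k})/2$. Let $\vartheta_k$ be the angle of $d_k$ with the first axis, and let $w_k=\|d_k\|/\|g_k\|^2$. We prove inductively that

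$$|\vartheta_k|\le\pi/6,\qquad w_k\ge2^{k+3}.\tag{22}$$

This holds for $k=0$. For $1\le k\le N$, let $x_k$ be the point with first coordinate $k$ on the ray from $x_{k-1}$ along $d_{k-1}$. Prescribe

$$\phi(k)=x_k^{(2)}-\zeta_k,\qquad\phi'(k)=\tan\vartheta_{k-1},\qquad\zeta_k=\begin{cases}\sqrt{2v_k},&k\text{ odd},\\-\sqrt{2v_k}/R,&k\text{ even}.\end{cases}$$

Then $F(x_k)=v_k$ and

$$g_k=\psi'(\zeta_k)(-\tan\vartheta_{k-1},1),\qquad g_k^Td_{k-1}=0.$$

Thus $\|g_k\|\in[1,2]$ for odd $k$, and $\|g_k\|\in[R,2R]$ for even $k\ge2$. Furthermore,

$$g_1^Tg_0=0,\qquad g_k^Tg_{k-1}\le-\tfrac12\|g_k\|\|g_{k-1}\|\quad(k\ge2).$$

It follows that $\theta_k=0$, $\beta_k>0$ and

$$w_k\ge\frac{g_k^Ty_{k-1}}{\eta\|g_k\|^2}\,w_{k-1}.$$

The factor on the right is always at least $1/\eta$. For odd $k\ge3$ it is at least $R/(4\eta)=4\eta$. Since $w_0=32\eta^2$, the second part of (22) follows.

The angle between $d_k$ and $d_{k-1}$ is acute, and its sine is $1/(w_k\|g_k\|)\le2^{-k-3}$. These angles sum to at most $\pi/16$, which proves the first part of (22).

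For $k<N$, we have $\|s_k\|\le2$, so

$$-g_k^Ts_k=\|s_k\|/w_k\le2^{-k-2}=v_k-v_{k+1}.$$

Together with $g_{k+1}^Td_k=0$, this verifies (4) for all admissible $\rho,\sigma$.

*Part 2. The function.* The prescribed data satisfy $|\phi(k+1)-\phi(k)|\le4$ and $|\phi'(k)|\le1$. Complete $\phi$ by piecewise cubic Hermite interpolation on $[0,N]$ and affine extension outside. Then $\phi'$ is bounded and Lipschitz with absolute constants. Hence $\nabla F$ is Lipschitz with a constant depending only on $\eta$.

We have $\min F=0$. The set $\{F\le1\}$ lies in

$$\{0\le x^{(1)}\le N+1,\ \ |x^{(2)}-\phi(x^{(1)})|\le2\},$$

so its diameter is at most an absolute constant times $N$.

Write $\nabla F=(P-A\phi',A)$, where $A$ is the value of $\psi'$ and $P$ is the derivative of the two $\chi$ terms. Since $\phi'$ is bounded, $A^2+P^2$ is at most an absolute constant times $\|\nabla F\|^2$. At each point at most one $\chi$ term is nonzero, so $A^2+P^2\ge\gamma^2F/3$ on $\{F\le1\}$. This proves (21) with $m$ depending only on $\eta$.

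Finally, put $f(x)=N^{-2}F(Nx)$. This divides $x_k$, $g_k$, $d_k$ and the diameter by $N$. It preserves $L$, $m$, the step sizes and (4). The stated bounds follow from $v_k\ge1/2$ and $\|\nabla F(x_k)\|\ge\gamma$. □

## 6. Conclusion

With a bounded level set and a Lipschitz gradient, the conclusion $\liminf\|g_k\|=0$ for the truncated BZAU method strengthens to an $O(\log(1/\epsilon))$ iteration bound and R-linear convergence under (A3) and (A4). These conditions hold for almost every linear perturbation. For all Morse functions the bound is $O(\log^2(1/\epsilon))$, and under the Polyak–Łojasiewicz inequality the worst-case gap has ex" "act order $N^{-2}$.

The bounds count iterations, not evaluations inside the line search. The powers of $\kappa$ have not been optimized, and we do not know whether the square in Theorem 10 is necessary.
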